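# Exact Convergence Rates of Jacobi-type ADMM Domain Decomposition for the Poisson Equation on Planar Polygonal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic error of the regularized Jacobi-type ADMM when it is used, without discretization, as a domain decomposition method. The setting is the Poisson equation with smooth data on a convex polygon, with polygonal interfaces that avoid its corners. For an edgewise Lipschitz initial multiplier, the constraint residual is $(C+o(1))k^{-3/2}$, where $C^2$ is an explicit sum over the vertices of the partition. From a natural starting point, $C$ vanishes for all data exactly when the inverse penalty parameters, viewed as tensions along the edges, are in equilibrium. The residual is then $O(k^{-5/2})$, and this order is optimal if there is an interior triple point. Such parameters exist precisely for power diagrams that are compatible with the boundary. On rectangular grids, smooth averages of the error inside the subdomains decay faster than every power of $k$. The results also hold for the augmented Lagrangian method and for Lions' Robin method with relaxation $1/2$.

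## 1 Introduction

Let a convex polygon $\Omega\subset\mathbb R^2$ be cut into polygons $\Omega_1,\dots,\Omega_N$. The Poisson problem

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=y_D\ \text{ on }\partial\Omega \tag{1}$$

is equivalent to the separable program

$$\min\ \sum_{i=1}^N\int_{\Omega_i}\Big(\tfrac12|\nabla y_i|^2-uy_i\Big)\quad\text{s.t.}\quad y_i=y_j\ \text{ on common edges},\quad y_i=y_D\ \text{ on }\partial\Omega. \tag{2}$$

Börgens and Kanzow [3] solve (2) by a regularized Jacobi-type alternating direction method of multipliers (ADMM), with multipliers in $L^2$ of the interfaces. Their experiment on four squares shows two effects that their convergence theory does not explain. Under mesh refinement, the iteration counts for the tolerances $10^{-3}$ and $10^{-4}$ settle near 64 and 308. Moreover, the last visible error sits at the midpoint of a side of $\Omega$, and refinement does not remove it [3, Table 1, Figure 4].

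This suggests the following question. *Where does the error of the undiscretized method concentrate, what is its exact size, and can scalar penalty parameters change its order?*

General ADMM theory gives the rate $o(k^{-1/2})$ for the constraint residual [3, 9, 15]. For the closely related Robin method, Lions [16] proved convergence without a rate. Much of the later work concerns contraction factors on a given mesh; see [6] and its references, and [12] for the choice of parameters at cross points. Nonlocal operators give mesh-independent geometric convergence even with cross points [7], at the price of a nonlocal exchange. A unified account is given in [18], and the singularities that cross points create in the Neumann–Neumann method are analyzed in [5]. For the methods considered here, we know of no earlier exact rate on general partitions, and of no result relating the order to the angles at the vertices.

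We answer the question for smooth data and interfaces that avoid the corners of $\Omega$. Give each edge $\Gamma$ its own penalty parameter $\beta_\Gamma$, and attach to each vertex $z$ the vector

$$b_z:=\sum_{\Gamma\text{ at }z}\beta_\Gamma^{-1}\,\tau_{z,\Gamma}^{\perp}. \tag{3}$$

Here $\tau_{z,\Gamma}$ is the unit tangent pointing away from $z$, and $\perp$ is the counterclockwise rotation by $\pi/2$. Put $\omega_z=2\pi$ for interior vertices and $\omega_z=\pi$ for boundary vertices.

First, if the initial multiplier is zero, the jumps $[y^k]$ of the iterates satisfy

$$\lim_{k\to\infty}k^3\sum_\Gamma\beta_\Gamma\big\|[y^k]\big\|^2_{L^2(\Gamma)}=\sum_z\frac{(b_z\cdot\nabla y(z))^2}{4\,\omega_z}. \tag{4}$$

Each summand is concentrated at its own vertex, and the regularization parameter does not appear. For the experiment in [3], assuming a zero initial multiplier, this law predicts 68 and 317 iterations, with no fitted constant.

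Second, we call the penalties *balanced* if $b_z=0$ at interior vertices and $b_z$ is parallel to $\partial\Omega$ at boundary vertices. Suppose that the method starts from $y_D$ and its flux, which means from zero if $y_D=0$. We then obtain the following orders.

| penalties | jump in $L^2$ | energy norm of the error | $\int_\Omega\psi\,(y^k-y)$, $\psi$ smooth |
|---|---|---|---|
| not balanced | $k^{-3/2}$ | $k^{-1}$ | $k^{-2}$ |
| balanced | $k^{-5/2}$ | $k^{-2}$ | $k^{-4}$ |

The first row is attained for generic data and suitable $\psi$. So is the second if there is an interior triple point. For a Voronoi partition whose sites $c_i$ satisfy a condition along the boundary, the choice $\beta_\Gamma=\beta/|c_i-c_j|$ is balanced. It doubles the order in the energy norm at no cost per iteration.

Third, on rectangular grids with parameters that are constant along each grid line, the quantity in the last column decays faster than every power of $k$ if $\psi$ is supported inside the subdomains.

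Several of our tools are classical. Reading convergence rates from a spectral measure is standard in regularization theory [10]. Rescaled corner profiles are used in [4, 8], the logarithmic energy of a vertex is familiar from [2], and the link between equilibrium tensions and power diagrams is due to Maxwell [17] and Aurenhammer [1].

Section 2 fixes the notation, and Section 3 states the method. Section 4 proves (4) and the accompanying limits. Balanced penalties are the subject of Section 5. Section 6 treats rectangular grids and the experiment from [3], and Section 7 lists some limitations.

## 2 Definitions and Preliminaries

Throughout, $\Omega$ is a bounded convex polygon. The $\Omega_i$ are disjoint, open, connected Lipschitz polygons whose closures cover $\overline\Omega$. Their interfaces form a finite plane graph $\Sigma$ with straight edges $\Gamma$ and vertices $z$. **We assume that no vertex is a corner of $\Omega$ and that $u,y_D\in C^\infty(\overline\Omega)$.**

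Since $\Omega$ is convex, $-\Delta$ maps $H^2(\Omega)\cap H_0^1(\Omega)$ onto $L^2(\Omega)$ [14, Thm. 3.2.1.2]. In particular, the solution $y$ of (1) lies in $H^2(\Omega)$. It is smooth up to the boundary away from the corners, hence near $\Sigma$.

Fix a unit normal $n=n_\Gamma$ on each edge. Whenever $i,j$ occur together with $\Gamma$, this normal points from $\Omega_i$ to $\Omega_j$, and $[v]:=v_i-v_j$. Let $\mathcal H$ be the space of piecewise $H^1$ functions that vanish on $\partial\Omega$, with the piecewise $H^1$ norm. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. Given numbers $\beta_\Gamma>0$, set $\mathcal K:=L^2(\Sigma)$ and

$$a(v,w):=\sum_i\int_{\Omega_i}\nabla v\cdot\nabla w,\qquad \langle\mu\mid\eta\rangle:=\sum_\Gamma\beta_\Gamma^{-1}\int_\Gamma\mu\eta,\qquad (Av)|_\Gamma:=\beta_\Gamma[v].$$

The norm of $\mathcal K$ is the one induced by $\langle\cdot\mid\cdot\rangle$, and $\|\cdot\|_U$ denotes its restriction to $\Sigma\cap U$. Thus $\|Av\|^2=\sum_\Gamma\beta_\Gamma\|[v]\|_{L^2(\Gamma)}^2$, and the kernel of $A$ in $\mathcal H$ is $H_0^1(\Omega)$. Green's formula reads

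$$a(\phi,v)=(-\Delta\phi,v)+\langle\partial_n\phi\mid Av\rangle\qquad(\phi\in H^2(\Omega),\ v\in\mathcal H). \tag{5}$$

The usual compactness argument gives the broken Poincaré inequality

$$\|v\|^2\le C\big(a(v,v)+\|Av\|^2\big)\qquad(v\in\mathcal H). \tag{6}$$

For complex $s\ne0$ we complexify the spaces and put

$$a_s(v,w):=a(v,w)+s^{-1}\langle Av\mid Aw\rangle,\qquad \|v\|_s^2:=a(v,v)+|s|^{-1}\|Av\|^2 .$$

On the sector $\Lambda:=\{0<|s|\le1,\ |\arg s|<3\pi/4\}$ we have

$$\operatorname{Re}\big(e^{\mathrm i(\arg s)/2}a_s(v,v)\big)\ge\cos(3\pi/8)\,\|v\|_s^2,\qquad \|v\|\le C\|v\|_s. \tag{7}$$

**Lemma 2.1.** *Let $\ell$ be a bounded functional on $\mathcal H$. Let $F_s\in\mathcal H$ solve $a_s(F_s,\cdot)=\ell$ on $\mathcal H$, and let $F_0\in H_0^1(\Omega)$ solve $a(F_0,\cdot)=\ell$ on $H_0^1(\Omega)$. Then $\|F_s-F_0\|_s\to0$ as $s\to0$ in $\Lambda$. In particular, $\|AF_s\|=o(|s|^{1/2})$.*

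*Proof.* The functional $\ell-a(F_0,\cdot)$ vanishes on $\ker A$. For each $\delta>0$, it is therefore within $\delta$ of a functional $\langle\eta\mid A\,\cdot\rangle$ with $\eta\in\mathcal K$. Hence

$$|a_s(F_s-F_0,v)|\le(|s|^{1/2}\|\eta\|+C\delta)\|v\|_s ,$$

and (7) gives the claim. □

We also use the transfer theorem of Flajolet and Odlyzko [11, Thm. VI.3]. Its proof bounds a Cauchy integral by the integral of the modulus, so it applies to functions with values in a Banach space.

**Theorem 2.2.** *Let $\Phi(s)=\sum_{k\geq 0}\Phi_k(1-s)^k$ extend holomorphically to $\{s\neq0:|1-s|<1+\varepsilon,\ |\arg s|<3\pi/4\}$ for some $\varepsilon>0$. If $\alpha\in\mathbb R$ and $\|\Phi(s)\|=o(|s|^\alpha)$ as $s\to0$ in this set, then $\|\Phi_k\|=o(k^{-\alpha-1})$.*

## 3 The ADMM-Method with Edgewise Penalties

Given $\gamma\ge0$ and symmetric matrices $P_\Gamma\in\mathbb R^{2\times2}$, define

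$$p(v,w):=\gamma\big(a(v,w)+(v,w)\big)+\sum_\Gamma\int_\Gamma\begin{pmatrix}v_i\\ v_j\end{pmatrix}^{T}P_\Gamma\begin{pmatrix}w_i\\ w_j\end{pmatrix}. \tag{8}$$

**We assume that $p$ is positive semidefinite on $\mathcal H$.**

**Algorithm 3.1.**

*(S.0) Take $y^0\in y_D+\mathcal H$ and $\mu^0\in\mathcal K$, and let $k:=0$.*

*(S.1) Find $y^{k+1}\in y_D+\mathcal H$ such that*

$$a(y^{k+1},v)+p(y^{k+1}-y^k,v)+\langle\mu^k+Ay^{k+1}\mid Av\rangle=(u,v)\qquad\forall v\in\mathcal H.$$

*(S.2) Put $\mu^{k+1}:=\mu^k+Ay^{k+1}$, increase $k$ by one, and return to (S.1).*

Step (S.1) has a unique solution by (6).

**Remark 3.2.** The following methods are special cases.

(a) For $P_\Gamma=\beta_\Gamma\begin{pmatrix}0&1\\1&0\end{pmatrix}$, step (S.1) splits into $N$ independent problems, and $p\geq 0$ for large $\gamma$ by the trace inequality. With $\beta_\Gamma\equiv\beta$, this is the regularized Jacobi-type ADMM of [3, Section 6]. Our $\gamma$ is the product $\beta\gamma$ used there.

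(b) For $\gamma=0$ and $P_\Gamma=\beta_\Gamma\begin{pmatrix}1&1\\1&1\end{pmatrix}$, the step splits into Robin problems with parameter $2\beta_\Gamma$. Their data are $g_i^k=\beta_\Gamma(y_i^k+y_j^k)-\mu^k$ and $g_j^k=\beta_\Gamma(y_i^k+y_j^k)+\mu^k$, and

$$g_i^{k+1}=\tfrac12g_i^k+\tfrac12\big(4\beta_\Gamma y_j^{k+1}-g_j^k\big).$$

This is Lions' method [16] with relaxation $1/2$; compare [13].

(c) For $p=0$ we obtain the augmented Lagrangian method.

By (5), the pair $(y,\mu^*)$ with $\mu^*:=-\partial_ny$ is a fixed point. The errors $w^k=(e^k,\nu^k):=(y^k-y,\mu^k-\mu^*)$ satisfy

$$a(e^k,v)+p(De^k,v)+\langle\nu^k\mid Av\rangle=0\quad\forall v\in\mathcal H,\qquad D\nu^k=Ae^k\qquad(k\ge1), \tag{9}$$

where $Dx^k:=x^k-x^{k-1}$. We write (9) as $w^k=Jw^{k-1}$, with a bounded operator $J$ on $\mathcal H\times\mathcal K$, and call its solutions *orbits*.

## 4 Convergence Analysis

The generating function of an orbit solves a penalized problem with penalty $1/s$. We first show that $p$ has no influence on its leading behavior as $s\to0$. We then compute this behavior by magnifying the vertices.

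### 4.1 Reduction to a Self-Adjoint Operator

For $s>0$ and $g\in\mathcal K$, define $E_s\in\mathcal H$ and $R_sg\in\mathcal K$ by

$$a(E_s,v)+\langle R_sg\mid Av\rangle=0\quad\forall v\in\mathcal H,\qquad sR_sg=g+AE_s. \tag{10}$$

The operator $R_s$ is self-adjoint, and

$$\langle R_sg\mid g\rangle=s\|R_sg\|^2+a(E_s,E_s). \tag{11}$$

Hence $0\le R_1\le I$. Let $S:=R_1^{-1}-I\ge0$ on $(\ker R_1)^\perp$, and extend every function of $S$ by zero on $\ker R_1$. From (10) we get $R_sg=R_1(g+(1-s)R_sg)$, that is, $R_s=(s+S)^{-1}$.

Given an orbit $w^k$, let $(\bar e^k,\bar\nu^k)$ be the orbit for $p=0$ with the same initial value. Then $\bar\nu^k=R_1^k\nu^0$, so for $k>j$

$$D^j\bar\nu^k=(-S)^j(I+S)^{-k}\nu^0,\qquad a(D^j\bar e^k,D^j\bar e^k)=-\langle D^j\bar\nu^k\mid D^{j+1}\bar\nu^k\rangle. \tag{12}$$

**Lemma 4.1.** *For every orbit and every $j\ge0$,*

$$\|D^j(e^k-\bar e^k)\|=o(k^{-j-1}),\qquad\|D^j(\nu^k-\bar\nu^k)\|=o(k^{-j-1/2}),\qquad\|D^jw^k\|=O(k^{-j}).$$

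*Proof.* The series $(E(s),M(s)):=\sum_{k\ge0}(1-s)^kw^{k+1}$ converges near $s=1$, and (9) gives

$$a_s(E,v)+s\,p(E,v)=p(e^0,v)-s^{-1}\langle\nu^0\mid Av\rangle,\qquad sM=\nu^0+AE.$$

The form $a_s+sp$ is coercive for $\operatorname{Re}s>0$ because $p\geq0$. For small $s\in\Lambda$, it satisfies (7) with a smaller constant. These two sets cover a domain of the type in Theorem 2.2. Thus $E$ and $M$ are holomorphic there, and $\|E(s)\|=O(|s|^{-1/2})$ as $s\to0$.

The same holds for the functions $\bar E,\bar M$ that belong to $p=0$. The difference $F:=E-\bar E$ solves

$$a_s(F,v)=p(e^0,v)-s\,p(E,v).$$

The last functional has norm $O(|s|^{1/2})$. By Lemma 2.1, $\|F(s)-F_0\|_s\to0$ for some $F_0\in\ker A$. Hence $F-F_0=o(1)$ and $M-\bar M=s^{-1}AF=o(|s|^{-1/2})$.

Multiplication by $s^j$ acts as $D^j$ on all but finitely many coefficients, so Theorem 2.2 gives the first two claims. The third follows from them together with (12), (6) and $\sup_{t\ge0}t^j(1+t)^{-k}=O(k^{-j})$. □

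The next identity expresses averages of the error as products of two errors.

**Lemma 4.2.** *Let $\psi\in L^2(\Omega)$, let $\phi\in H_0^1(\Omega)$ solve $-\Delta\phi=\psi$, and let $(\hat e^l,\hat\nu^l)$ be the orbit starting at $(-\phi,\partial_n\phi)$. Then every orbit satisfies*

$$(\psi,e^{k+l})=p(De^k,\hat e^l)-\langle D\nu^k\mid\hat\nu^l\rangle\qquad(k\ge1,\ l\ge0).$$

*Proof.* For $l=0$, use (5) with $v=e^k$ and (9) with $v=\phi$. Now put $B(k,l):=p(e^k,\hat e^l)-\langle\nu^k\mid\hat\nu^l\rangle$. For $k,l\ge1$, equation (9) shows that both $B(k,l)-B(k-1,l)$ and $B(k,l)-B(k,l-1)$ equal

$$-a(e^k,\hat e^l)-\langle\nu^k\mid A\hat e^l\rangle-\langle Ae^k\mid\hat\nu^l\rangle .$$

Thus $B(k,l)$ depends only on $k+l$. So does the right-hand side of the claim, which is $B(k,l)-B(k-1,l)$. □

### 4.2 The Contribution of the Vertices

Choose $\rho>0$ so small that the discs $B_{3\rho}(z)$ are disjoint, and each meets only those edges and sides of $\Omega$ that contain its center. Let $\chi_z$ be a smooth radial cutoff, supported in $B_{3\rho}(z)$ and equal to one on $B_{2\rho}(z)$. Near $z$, the edges divide $\Omega$ into sectors with angles $\alpha_l$, and $\sum_l\alpha_l=\omega_z$. We use polar coordinates $(r,\theta)$ at $z$, with a continuous branch of $\theta$ in each sector.

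**Definition 4.3.** A *vertex function* is a sum $V=\sum_z\chi_zV_z$, where

$$V_z=B_{z,l}+C_{z,l}\log r+\Theta_z\theta\quad\text{in the $l$-th sector at }z$$

with real coefficients. We require $\sum_l\alpha_lC_{z,l}=0$ at interior vertices, and $V_z=0$ on the side containing $z$ at boundary vertices. Put

$$\kappa(V):=\sum_z\Big(\omega_z\Theta_z^2+\sum_l\alpha_lC_{z,l}^2\Big),$$

and let $\kappa(V,\hat V)$ be the associated bilinear form. We call $V$ a *singular part* of $g\in\mathcal K$ if $g-AV\in A\mathcal H$.

Note that $AV\in\mathcal K$, although $V$ need not belong to $\mathcal H$. If $g$ is Lipschitz on each edge, we define its *charge* at $z$ by

$$q_z(g):=\sum_{\Gamma\text{ at }z}\beta_\Gamma^{-1}\,(n_\Gamma\cdot\tau_{z,\Gamma}^\perp)\,g|_\Gamma(z).$$

In particular, $q_z(\partial_n\phi)=b_z\cdot\nabla\phi(z)$ if $\phi$ is smooth near $\Sigma$.

**Lemma 4.4.** *Let $g=g_0+\sum_z(d_z\cdot n)\chi_z\log|x-z|$, where $g_0$ is Lipschitz on each edge and the vectors $d_z\in\mathbb R^2$ satisfy $d_z\cdot b_z=0$. Then $g$ has a singular part with $\Theta_z=q_z(g_0)/\omega_z$ whose coefficients $C_{z,l}$ jump by $d_z\cdot n_\Gamma/\beta_\Gamma$ across $\Gamma$. If $d_z=0$, then all $C_{z,l}$ vanish.*

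*Proof.* Reversing a normal changes the signs of $g$ and of all jumps on that edge. When working at $z$, we may thus assume $n_\Gamma=\tau_{z,\Gamma}^\perp$.

Go counterclockwise through the sectors, and choose the $B_{z,l}$ successively so that $B_{z,l}+\Theta_z\theta$ has the jumps $g_0|_\Gamma(z)/\beta_\Gamma$. The total change of this function is $\omega_z\Theta_z-q_z(g_0)=0$. So the construction closes up at an interior vertex. At a boundary vertex, we can begin and end with the value zero.

The same argument applies to the $C_{z,l}$, since their prescribed jumps add up to $d_z\cdot b_z=0$. At an interior vertex we add a common constant to get $\sum_l\alpha_lC_{z,l}=0$.

On each edge, $g-AV$ is now Lipschitz and vanishes at both ends. Its extension by zero to the rest of $\partial\Omega_i$ is the trace of a Lipschitz function on $\Omega_i$. Summing over the edges gives $g-AV\in A\mathcal H$. □

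The following result is the core of the analysis.

**Proposition 4.5.** *If $g$ has the singular part $V$, then $s\|R_sg\|^2\to\kappa(V)$ as $s\downarrow0$. Moreover, $s\|R_sg\|_{\Sigma\setminus U}^2\to0$ for every neighborhood $U$ of $\{z:V_z\ne0\}$.*

*Proof.* If $g=Av_0$ with $v_0\in\mathcal H$, then $a_s(E_s+v_0,\cdot)=a(v_0,\cdot)$ and $sR_sg=A(E_s+v_0)$. Lemma 2.1 gives $s\|R_sg\|^2\to0$. By linearity we may therefore assume $g=AV$.

*Step 1: an approximate profile.* Move $z$ to the origin and extend its sectors to infinity, so that they fill a plane or a half-plane. Let $\mathcal X$ consist of the sectorwise $H^1$ functions with bounded support that vanish on the boundary, if there is one. We use the symbols $a$, $A$ and $\langle\cdot\mid\cdot\rangle$ in this geometry too, and give $\mathcal X$ the norm $\|v\|_{\mathcal X}^2=a(v,v)+\|Av\|^2$.

Let $\chi$ be a radial cutoff, supported in the unit disc and equal to one near the origin, and put $W^0:=-(1-\chi)V_z$. We claim that

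$$v\mapsto a(W^0,v)+\langle A(W^0+V_z)\mid Av\rangle$$

is bounded on $\mathcal X$. Only the integral over $\{r>1\}$ needs an argument. There $W^0=-V_z$ is harmonic in each sector. Green's formula turns the integral into terms $\pm\Theta_z\int_1^\infty r^{-1}[v]\,dr$ on the rays and the term

$$\sum_lC_{z,l}\int_{\{r=1\}\cap\,\text{sector }l}v .$$

The ray terms are bounded by $C\|Av\|$. The last term is bounded by $C\|v\|_{\mathcal X}$, by the trace and broken Poincaré inequalities on the unit disc or half-disc. On the disc, the latter inequality controls $v$ only up to a constant, which suffices because $\sum_l\alpha_lC_{z,l}=0$.

Fix $\delta>0$. The Riesz theorem in the completion of $\mathcal X$, followed by approximation, gives $W_z\in W^0+\mathcal X$ with

$$|a(W_z,v)+\langle A(W_z+V_z)\mid Av\rangle|\le\delta\|v\|_{\mathcal X}\qquad\forall v\in\mathcal X. \tag{13}$$

The function $W_z+V_z$ has bounded support. If $V_z=0$, we take $W_z=0$.

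*Step 2: rescaling.* For small $s$, put

$$\tilde E_s(x):=-V(x)+\sum_z(W_z+V_z)\big((x-z)/s\big).$$

On $B_{2\rho}(z)$ this equals $W_z((x-z)/s)-C_{z,l}\log s$, so $\tilde E_s\in\mathcal H$. Outside discs of radius $O(s)$ around the vertices, it equals $-V$. Since $|\nabla V_z|^2=(C_{z,l}^2+\Theta_z^2)/r^2$, a change of variables yields

$$a(\tilde E_s,\tilde E_s)=\kappa(V)\log(1/s)+O(1),\qquad s^{-1}\|g+A\tilde E_s\|^2=\sum_z\|A(W_z+V_z)\|^2=:K_\delta^2. \tag{14}$$

By (10),

$$a_s(\tilde E_s-E_s,v)=a(\tilde E_s,v)+s^{-1}\langle g+A\tilde E_s\mid Av\rangle .$$

Split $v=\sum_z\xi_zv+\xi v$, where $\xi_z$ is a fixed cutoff, supported in $B_{2\rho}(z)$ and equal to one on $B_\rho(z)$. By (13) and scaling, $\xi_zv$ contributes at most $\delta\|\xi_zv\|_s\le C\delta\|v\|_s$ to the right-hand side. For small $s$, the part $\xi v$ contributes $\ell(v):=-a(V,\xi v)$, a bounded functional that depends on neither $s$ nor $\delta$.

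With $F_s$ from Lemma 2.1, we get $\|\tilde E_s-E_s-F_s\|_s\le C\delta$, where $C$ is independent of $\delta$. Consequently,

$$\|\tilde E_s-E_s\|_s=O(1),\qquad\limsup_{s\downarrow0}\big\|s^{1/2}R_sg-s^{-1/2}(g+A\tilde E_s)\big\|\le C\delta. \tag{15}$$

*Step 3: the limit.* By (14) and (15), the upper and lower limits of $s^{1/2}\|R_sg\|$ both lie within $C\delta$ of $K_\delta$. As $\delta$ is arbitrary, $\kappa':=\lim s\|R_sg\|^2$ exists and is finite. The localization claim also follows from (15), since $g+A\tilde E_s$ vanishes outside $U$ for small $s$.

Finally, $\frac{d}{ds}\langle R_sg\mid g\rangle=-\|R_sg\|^2$, so $\langle R_sg\mid g\rangle/\log(1/s)\to\kappa'$. By (11), (14) and (15), the same quotient tends to $\kappa(V)$. □

### 4.3 The Exact Rate

We now pass from the resolvent to the iterates.

**Proposition 4.6.** *Let $w^k,\hat w^k$ be orbits such that $\nu^0,\hat\nu^0$ have singular parts $V,\hat V$. Then, for all $i,j\ge0$,*

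$$k^{i+j+1}\langle D^i\nu^k\mid D^j\hat\nu^k\rangle\to(-1)^{i+j}\frac{(i+j)!}{2^{i+j+1}}\,\kappa(V,\hat V),$$

$$k^{2j+2}a(D^je^k,D^je^k)\to\frac{(2j+1)!}{2^{2j+2}}\,\kappa(V).$$

*Furthermore, $\|D^je^k\|=O(k^{-j-1})$, and $\|D^j\nu^k\|_{\Sigma\setminus U}=o(k^{-j-1/2})$ for $U$ as in Proposition 4.5.*

*Proof.* By Lemma 4.1 it suffices to treat $p=0$. Let $\mathcal C$ be the space of continuous functions $f$ on $[0,\infty)$ for which $(1+t)f(t)$ has a finite limit at infinity, with the norm $\sup_t(1+t)|f(t)|$. For $g=\nu^0$, the spectral theorem and Proposition 4.5 give

$$\sqrt k\,\|f(kS)g\|\le\|f\|_{\mathcal C}\,k^{-1/2}\|R_{1/k}g\|\le C\|f\|_{\mathcal C}. \tag{16}$$

We claim that, for all $f,h\in\mathcal C$,

$$k\langle f(kS)g\mid h(kS)g\rangle\to\kappa(V)\int_0^\infty fh,\qquad\sqrt k\,\|f(kS)g\|_{\Sigma\setminus U}\to0. \tag{17}$$

Let $f_\lambda(t):=(\lambda+t)^{-1}$ for $\lambda>0$. For $f=h=f_\lambda$, the claim is Proposition 4.5 with $s=\lambda/k$. It follows for $f=f_\lambda$ and $h=f_{\lambda'}$, because $f_\lambda f_{\lambda'}$ is the mean of $f_\sigma^2$ over $\sigma$ between $\lambda$ and $\lambda'$.

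Differentiation in $\lambda$ shows that the closed span of the $f_\lambda$ contains $(1+t)^{-m}$ for all $m\ge1$. By the Weierstrass theorem, this span is all of $\mathcal C$. Hence (16) proves (17).

For each $j$, the functions $t^j(1+t/k)^{-k}$ converge to $t^je^{-t}$ in $\mathcal C$. The assertions now follow from (12), (16), (17), polarization in $g$, and $\int_0^\infty t^me^{-2t}dt=m!/2^{m+1}$. For the bound on $\|D^je^k\|$ we also use (6). □

**Theorem 4.7.** *Let $y^0\in y_D+\mathcal H$ be arbitrary, and let $\mu^0$ be Lipschitz on each edge. Put*

$$q_z:=q_z(\mu^0)+b_z\cdot\nabla y(z),\qquad\kappa:=\sum_z q_z^2/\omega_z .$$

*Then the iterates of Algorithm 3.1 have the following properties.*

*(a) $k\|\mu^k-\mu^*\|^2\to\kappa/2$, $\quad k^2a(y^k-y,y^k-y)\to\kappa/4$, and $\quad k^3\|Ay^k\|^2\to\kappa/4$.*

*(b) If $U$ is a neighborhood of $z$ whose closure contains no other vertex, then $k^3\|Ay^k\|_U^2\to q_z^2/(4\omega_z)$.*

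*(c) If $\psi\in C^\infty(\overline\Omega)$ and $\phi\in H_0^1(\Omega)$ solves $-\Delta\phi=\psi$, then*

$$k^2(\psi,y^k-y)\to\sum_z\frac{q_z}{\omega_z}\,b_z\cdot\nabla\phi(z).$$

*Proof.* (a) By Lemma 4.4, $\nu^0=\mu^0+\partial_ny$ has a singular part $V$ with $\Theta_z=q_z/\omega_z$ and $C_{z,l}=0$. Hence $\kappa(V)=\kappa$. Apply Proposition 4.6, using $Ay^k=D\nu^k$.

(b) Write $w^0=\sum_z(0,A(\chi_zV_z))+(e^0,Av_0)$ with $v_0\in\mathcal H$, and apply Proposition 4.6 to each summand. Only the summand belonging to $z$ contributes in $U$, and it contributes nothing outside $U$.

(c) In Lemma 4.2, $\hat\nu^0=\partial_n\phi$ has a singular part $\hat V$ with $\hat\Theta_z=b_z\cdot\nabla\phi(z)/\omega_z$ and no logarithmic terms. Write $m=k+l$ with $l\in\{k,k+1\}$. Proposition 4.6 gives

$$(\psi,e^m)=-\langle D\nu^k\mid\hat\nu^k\rangle+O(k^{-3})=\frac{\kappa(V,\hat V)+o(1)}{m^2}. \qquad\square$$

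Thus the residual concentrates at the charged vertices. Part (c) describes their effect at a distance: in the sense of distributions, $k^2(y^k-y)$ converges to a sum of dipole fields with directions $b_z$.

## 5 Balanced Penalty Parameters

In this section we use the *standard starting point* $y^0=y_D$, $\mu^0=-\partial_ny_D$. Then

$$w^0=(-\phi,\partial_n\phi),\qquad q_z=b_z\cdot\nabla\phi(z),\qquad\text{where }\phi:=y-y_D\in H_0^1(\Omega).$$

The gradient of $\phi$ is unknown, except that it is normal to $\partial\Omega$ on the boundary. This leads to the following notion.

**Definition 5.1.** The penalties $\beta_\Gamma$ are *balanced* if $b_z=0$ at every interior vertex and $b_z$ is parallel to $\partial\Omega$ at every boundary vertex.

In mechanical terms, edges with tensions $1/\beta_\Gamma$ form a web in equilibrium whose ends may slide along $\partial\Omega$.

Recall that the partition is a *power diagram* with sites $c_i\in\mathbb R^2$ if, for some numbers $t_i$,

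$$\Omega_i=\{x\in\Omega:\ c_i\cdot x+t_i>c_j\cdot x+t_j\ \text{ for all }j\ne i\}.$$

Voronoi diagrams correspond to $t_i=-|c_i|^2/2$. We call the sites *compatible with the boundary* if, for each side of $\Omega$, the sites of the cells that share a segment with it lie on one line parallel to that side.

The next lemma is the classical correspondence [1, 17] with this boundary condition added.

**Lemma 5.2.** *The penalties are balanced if and only if the partition is a power diagram whose sites are compatible with the boundary and satisfy*

$$c_j-c_i=n_\Gamma/\beta_\Gamma\qquad\text{on every edge.} \tag{18}$$

*On every power diagram with compatible sites, $\beta_\Gamma=\beta/|c_i-c_j|$ is balanced for each $\beta>0$.*

*Proof.* Under (18), $b_z$ is the total increment of $c_i$ along a counterclockwise passage through the sectors at $z$. As $\Omega$ is simply connected, (18) is solvable exactly when $b_z=0$ at all interior vertices. The condition at the boundary vertices is then equivalent to compatibility.

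Given (18), the field that equals $c_i$ on $\Omega_i$ has no tangential jumps. It is therefore the gradient of a continuous function with affine pieces $c_i\cdot x+t_i$. Along a segment that avoids the vertices, the slope of this function increases at each crossing. So the function is convex and is the maximum of its pieces. The interior of the set where it equals the $i$-th piece is convex and meets no edge, hence it is $\Omega_i$.

For the last claim, note that $c_j-c_i$ is a positive multiple of $n_\Gamma$ in any power diagram. □

For example, equal penalties are balanced on a rectangular grid. No choice is balanced if an interface has a kink or a T-junction.

The sites yield the following lifting, which amounts to an infinitesimal translation of each cell.

**Lemma 5.3.** *If the penalties are balanced, then $\partial_nX\in A\mathcal H$ for every $X\in H^2(\Omega)\cap H_0^1(\Omega)$.*

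*Proof.* Take the sites from (18). There is a Lipschitz vector field $\xi$ on $\overline\Omega$ whose normal component on each side equals that of the sites belonging to this side. Indeed, the two conditions at a corner determine $\xi$ there; interpolate linearly along the sides and extend.

Put $v:=(\xi-c_i)\cdot\nabla X$ on $\Omega_i$. On $\partial\Omega$ this is a tangential derivative of $X$, so $v\in\mathcal H$. By (18), $Av=\partial_nX$. □

We call $(X,\eta)\in\mathcal H\times\mathcal K$ a *corrector* of $w=(e,\nu)$ if

$$a(X,v)+\langle\eta\mid Av\rangle=-p(e,v)\quad\forall v\in\mathcal H,\qquad AX=\nu. \tag{19}$$

By (9), this means $J((X,\eta)-w)=(X,\eta)$. Therefore

$$J^kw=J^k(X,\eta)-J^{k-1}(X,\eta)\qquad(k\ge1). \tag{20}$$

We gain one full power of $k$ if Proposition 4.6 applies to the corrector.

**Proposition 5.4.** *Let the penalties be balanced, and let $\phi\in H_0^1(\Omega)$ satisfy $\Delta\phi\in C^\infty(\overline\Omega)$. Then $(-\phi,\partial_n\phi)$ has a corrector $(X,\eta)$ such that $-\eta$ is of the form in Lemma 4.4. The vectors $d_z$ depend linearly on $\phi$. At an interior vertex with $\phi(z)=0$,*

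$$d_z=\frac1{2\pi}\sum_{\Gamma\text{ at }z}\beta_\Gamma^{-1}\,\big(\partial_\tau\partial_{\tau^\perp}\phi\big)(z)\,\tau^\perp,\qquad\tau=\tau_{z,\Gamma}. \tag{21}$$

*Proof.* By (5) and (8),

$$p(\phi,v)=(f,v)+\sum_\Gamma\int_\Gamma(h_\Gamma v_i+h_\Gamma'v_j),$$

where $f\in L^2(\Omega)$ and $h_\Gamma,h'_\Gamma$ are smooth on the closed edge. Moreover, $h_\Gamma+h_\Gamma'=\sigma_\Gamma\phi$, where $\sigma_\Gamma$ is the sum of the entries of $P_\Gamma$. By Green's formula, it suffices to find $X\in\mathcal H$, piecewise in $W^{2,3/2}$, such that

$$-\Delta X=f\ \text{ in each }\Omega_i,\qquad[X]=\beta_\Gamma^{-1}\partial_n\phi,\qquad[\partial_nX]=\sigma_\Gamma\phi, \tag{22}$$

and to put $\eta:=h_\Gamma-\partial_nX_i$ on $\Gamma$. Conditions (22) do not depend on the orientation of the normals. We construct $X=X^{(0)}+X^{(1)}+X^{(2)}+X^{(3)}$.

*Values at the vertices.* All charges of $\partial_n\phi$ vanish. Its singular part $X^{(0)}$ from Lemma 4.4 is therefore sectorwise constant near each vertex and belongs to $\mathcal H$. Its jumps have the required values at the vertices.

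*First-order terms at the vertices.* For an edge $\Gamma$ at $z$, take $n=\tau^\perp$ and $\zeta:=(x-z)\cdot\tau+\mathrm i\,(x-z)\cdot\tau^\perp$, with $0<\arg\zeta<2\pi$. Define

$$Z_{z,\Gamma}:=\operatorname{Re}\Big(\frac{\lambda}{2\pi\mathrm i}\,\zeta\log\zeta\Big),\qquad\lambda:=\beta_\Gamma^{-1}\partial_\tau\partial_{\tau^\perp}\phi(z)-\mathrm i\,\sigma_\Gamma\phi(z).$$

This function is harmonic off the ray along $\Gamma$. On that ray, $[Z_{z,\Gamma}]=r\operatorname{Re}\lambda$ and $[\partial_nZ_{z,\Gamma}]=-\operatorname{Im}\lambda$.

Let $Z_z:=\sum_\Gamma Z_{z,\Gamma}$. At a boundary vertex, subtract from this sum its mirror image in the side through $z$. This enforces the boundary condition and creates no new jumps in $\Omega$. Differentiation gives

$$\nabla Z_z=d_z\log r+(\text{a sectorwise smooth function of }\theta).$$

At interior vertices, $d_z=\frac1{2\pi}\sum_\Gamma(\operatorname{Re}\lambda\;\tau^\perp+\operatorname{Im}\lambda\;\tau)$, which includes (21). At boundary vertices, $d_z$ is normal to $\partial\Omega$. In both cases $d_z\cdot b_z=0$. Put $X^{(1)}:=\sum_z\chi_zZ_z$.

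*The remaining jumps.* Let $j_0$ and $j_1$ be the parts of the two jumps in (22) that $X^{(0)}+X^{(1)}$ leaves unmatched. They are smooth on each closed edge, and $j_0,j_0',j_1$ vanish at its ends. Use Cartesian coordinates $(t,t')$ with $\Gamma=(0,L)\times\{0\}$ and with $t'$ increasing in the direction $n$. Consider

$$\big(j_0(t)+t'j_1(t)\big)\,\chi\big(t'/\varrho(t)\big)\qquad(0<t<L,\ t'<0),$$

extended by zero. Here $\varrho(t):=\varepsilon t(L-t)$, and $\chi$ is a cutoff equal to one near zero.

For small $\varepsilon$, the support lies in $\overline{\Omega}_i$ and meets $\partial\Omega_i$ only in $\overline\Gamma$. On the support, the derivatives of order $m\le2$ of the two factors are $O(\varrho^{2-m})$ and $O(\varrho^{-m})$. So the product has bounded second derivatives, and its jumps are $j_0$ and $j_1$. Let $X^{(2)}$ be the sum of these functions over all edges.

*The differential equation.* The piecewise Laplacian of $X^{(0)}+X^{(1)}+X^{(2)}$ is bounded. Hence some $X^{(3)}\in H^2(\Omega)\cap H_0^1(\Omega)$ makes the sum satisfy (22). By construction,

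$$-\eta=g_0+\sum_z(d_z\cdot n)\chi_z\log|x-z|+\partial_nX^{(3)}, \tag{23}$$

where $g_0$ is smooth on each closed edge.

The term $\partial_nX^{(3)}$ need not be Lipschitz, but it lies in $A\mathcal H$ by Lemma 5.3. The statement about $-\eta$ must therefore be read modulo $A\mathcal H$; this is what we prove and all that we use. Such a term does not affect singular parts, so $-\eta$ has the singular part given by Lemma 4.4. □

In the next theorem, *generic* means: for all data $(u,y_D)$ outside a proper linear subspace.

**Theorem 5.5.** *Run Algorithm 3.1 from the standard starting point.*

*(a) If the penalties are not balanced, then the constant $\kappa$ in Theorem 4.7 is positive for generic data.*

*(b) If they are balanced, there is a number $\kappa_2\ge0$ such that*

$$k^3\|\mu^k-\mu^*\|^2\to\tfrac14\kappa_2,\qquad k^4a(y^k-y,y^k-y)\to\tfrac38\kappa_2,\qquad k^5\|Ay^k\|^2\to\tfrac34\kappa_2 .$$

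*Moreover, $(\psi,y^k-y)=O(k^{-4})$ for every $\psi\in C^\infty(\overline\Omega)$. For $\psi=-\Delta(y-y_D)$ we have $k^4(\psi,y^k-y)\to6\kappa_2$.*

*(c) If they are balanced and exactly three edges meet at some interior vertex, then $\kappa_2>0$ for generic data.*

*Proof.* (a) Suppose that balance fails at $z$. Take $y_D=0$ and $y=\chi_z\,d\cdot(x-z)$, where $d=b_z$ at an interior vertex and $d$ is the unit normal of $\partial\Omega$ at a boundary vertex. Then $q_z=b_z\cdot d\ne0$. Since $q_z$ is linear in the data, the claim follows.

(b) Let $\tilde w^k$ be the orbit starting at the corrector from Proposition 5.4. By (23) and Lemmas 4.4 and 5.3, its initial multiplier has a singular part $V$. By (20), $w^k=D\tilde w^k$. Proposition 4.6 gives the three limits with $\kappa_2:=\kappa(V)$. It also gives $\|De^k\|=O(k^{-3})$ and $\|e^k\|=O(k^{-2})$.

The same bounds hold for the orbit $\hat w^l$ in Lemma 4.2. For $m=k+l$ with $l\in\{k,k+1\}$, that lemma yields

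$$(\psi,e^m)=-\langle D\nu^k\mid\hat\nu^k\rangle+O(k^{-5})=O(k^{-4}).$$

If $\psi=-\Delta(y-y_D)$, then $\hat w^k=w^k$. The leading term is then $-\langle D^2\tilde\nu^k\mid D\tilde\nu^k\rangle=(6\kappa_2+o(1))(2k)^{-4}$.

(c) Identify $\mathbb R^2$ with $\mathbb C$, and let $\tau_1,\tau_2,\tau_3$ be the tangents at the vertex $z$ in question. Balance means $\sum_l\beta_l^{-1}\tau_l=0$. No two tangents are then parallel, so the numbers $\tau_l^2$ are distinct.

Take $y_D=0$ and $y=\phi=\frac12\chi_z\operatorname{Im}\big((x-z)^2\big)$. Then $\partial_\tau\partial_{\tau^\perp}\phi(z)=\operatorname{Re}\tau^2$. Since $\sum_l\beta_l^{-1}\bar\tau_l=0$, formula (21) becomes

$$d_z=\frac{\mathrm i}{4\pi}\sum_l\beta_l^{-1}\tau_l^3 .$$

If this were zero, we would have $\sum_l(\beta_l\tau_l)^{-1}(\tau_l^2)^m=0$ for $m=0,1,2$. This is impossible, because the Vandermonde matrix of the $\tau_l^2$ is invertible.

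By linearity, $d_z\ne0$ for generic data. The three normals span the plane, so by Lemma 4.4 some $C_{z,l}$ is nonzero. Thus $\kappa_2>0$. □

On a partition with an interior triple point, the best generic order of the residual over all edgewise constant penalties is therefore known exactly. From the standard starting point, it is $k^{-5/2}$ for power diagrams that admit compatible sites, and $k^{-3/2}$ for all other partitions.

## 6 Application to Rectangular Grids

### 6.1 The Error inside the Subdomains

On a rectangular grid, the construction of correctors can be repeated indefinitely.

**Theorem 6.1.** *Let $\Omega$ be a rectangle cut by lines parallel to its sides, and let $n_\Gamma$, $\beta_\Gamma$ and $P_\Gamma$ be constant along each line. Then, for every starting point, every $\psi\in C_c^\infty(\Omega\setminus\Sigma)$ and every $m\in\mathbb N$,*

$$(\psi,y^k-y)=O(k^{-m}).$$

*Proof.* We construct formal power series $Y=\sum s^mY_m$ and $M=\sum s^mM_m$, with coefficients in $\mathcal H$ and $\mathcal K$, such that

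$$a(Y,v)+s\,p(Y,v)+\langle M\mid Av\rangle=(\psi,v)\quad\forall v\in\mathcal H,\qquad AY=sM. \tag{24}$$

For piecewise smooth coefficients, (24) consists of the equation $-(1+s\gamma)\Delta Y+s\gamma Y=\psi$ in the cells and three conditions on each edge. Writing $Y^-$ and $Y^+$ for the traces from $\Omega_i$ and $\Omega_j$, these are

$$(1+s\gamma)\begin{pmatrix}\partial_nY^-\\-\partial_nY^+\end{pmatrix}+sP_\Gamma\begin{pmatrix}Y^-\\Y^+\end{pmatrix}+\begin{pmatrix}M\\-M\end{pmatrix}=0,\qquad\beta_\Gamma(Y^--Y^+)=sM.$$

We use the first condition to define $M$. The other two then take the form

$$\begin{pmatrix}Y^+\\\partial_nY^+\end{pmatrix}=(I+sT)\begin{pmatrix}Y^-\\\partial_nY^-\end{pmatrix}, \tag{25}$$

where $T$ is a power series of $2\times2$ matrices that is constant along each grid line.

Let $t$ be the coordinate in the direction $n$, with a given line at $t=0$. Split a smooth function $f$ into its even and odd parts $f_{\rm e},f_{\rm o}$ in $t$, and put

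$$Gf:=\chi(t)\,\mathbf 1_{t>0}\Big(T_{11}f_{\rm e}+T_{12}\,\partial_tf_{\rm o}+T_{21}\int_0^tf_{\rm e}+T_{22}f_{\rm o}\Big),$$

where $\chi$ is a cutoff with small support that equals one near zero. Then $f+sGf$ satisfies (25) on this line. The operator in parentheses commutes with $\partial_t^2$.

For $j=1,2$, let $\mathcal T_j:=I+s\sum G$, summed over the lines on which $x_j$ is constant. The operators $\mathcal T_1$ and $\mathcal T_2$ act on different variables, so they commute.

Let $\mathcal S$ be the space of functions whose odd periodic extension is smooth. Let $\mathcal S_j\subset\mathcal S$ consist of those that vanish near the grid lines on which $x_j$ is constant. Operators are extended to power series with such coefficients.

For a series $X$ over $\mathcal S$, the series $Y:=\mathcal T_1\mathcal T_2X$ vanishes on $\partial\Omega$ and satisfies (25) on all lines. The operator $\mathcal T_j=I+O(s)$ preserves $\mathcal S_j$ and $\mathcal S_1\cap\mathcal S_2$, so it is formally invertible on both spaces. With derivatives taken cellwise, $\partial_j^2\mathcal T_j-\mathcal T_j\partial_j^2$ involves only terms containing derivatives of $\chi$, and so it maps $\mathcal S$ into $\mathcal S_j$. Therefore

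$$\Delta\,\mathcal T_1\mathcal T_2=\mathcal T_1\mathcal T_2(\Delta+\mathcal L_1+\mathcal L_2),\qquad\mathcal L_j:=\mathcal T_j^{-1}(\partial_j^2\mathcal T_j-\mathcal T_j\partial_j^2)=O(s).$$

Since $\psi\in\mathcal S_1\cap\mathcal S_2$, it remains to solve

$$-(1+s\gamma)(\Delta+\mathcal L_1+\mathcal L_2)X+s\gamma X=(\mathcal T_1\mathcal T_2)^{-1}\psi .$$

Sine series show that $\Delta$ is bijective on $\mathcal S$, so this can be done order by order. This establishes (24).

With $\phi$ as in Lemma 4.2, we have $(Y_0,M_0)=(\phi,-\partial_n\phi)=-\hat w^0$. Comparing coefficients in (24) shows that $(Y_{m+1},M_{m+1})$ is a corrector of $(Y_m,M_m)$. By (20), for $l\geq m$, the vector $-\hat w^l$ is the $m$-th difference of the orbit starting at $(Y_m,M_m)$. Lemma 4.1 gives $\|\hat w^l\|=O(l^{-m})$, and Lemma 4.2 with $k=1$ completes the proof. □

### 6.2 Comparison with Published Numerical Results

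The experiment in [3, Section 7.1] uses the unit square cut into four equal squares, the parameters $\beta=1$ and $\gamma=5.7$, and the solution $y=1+x_1^2+2x_2^2$. The starting point is not reported, and we assume $\mu^0=0$.

The central cross point has $b_z=0$ and carries no charge. The midpoints of the sides have $|q_z|=2$ on the line $x_2=\frac12$ and $|q_z|=1$ on the line $x_1=\frac12$. This agrees with the location of the defect in [3, Figure 4]. Theorem 4.7 (a) and (b) give

$$\max_\Gamma\|[y^k]\|_{L^2(\Gamma)}\sim\pi^{-1/2}k^{-3/2}.$$

The stopping test in [3] requires this maximum and the squared $L^2$ increments to be at most $\varepsilon$. The latter are $O(k^{-4})$, so the test is passed from $k\sim(\pi\varepsilon^2)^{-1/3}$ on.

| $\varepsilon$ | $(\pi\varepsilon^2)^{-1/3}$, rounded | iterations on the finest mesh in [3, Table 1] |
|---|---|---|
| $10^{-2}$ | 15 | 28 |
| $10^{-3}$ | 68 | 64 |
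| $10^{-4}$ | 317 | 308 |

The asymptotic formula is inaccurate for the largest tolerance. For the other two, it is within 7% and 3%.

The charges in this example come from tangential derivatives of the known boundary data. The standard starting point removes them, whichever smooth extension $y_D$ is used. By Theorem 5.5, the number of iterations then drops from order $\varepsilon^{-2/3}$ to $O(\varepsilon^{-2/5})$.

## 7 Final Remarks

In the setting considered here, the leading error term is determined at the vertices of the partition. A common factor in the penalties only rescales this term, whereas their ratios decide whether it is present.

Our results concern a fixed partition and the undiscretized iteration. We make no claim about uniformity in the number of subdomains, or about the behavior on a fixed mesh as $k\to\infty$. Lions' method without relaxation, nonlinear equations and three-dimensional partitions are not covered. It also remains open which junctions, besides the right-angled crossing, permit the decay in Theorem 6.1.
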